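\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\F}{\mathrm F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}
\newcommand{\cV}{\mathcal V}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Exact Worst-Case Errors of Interpolative Decompositions\\ from Singular Values and Principal Angles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An interpolative decomposition approximates a matrix from a few of its own columns. Armstrong, Buzali, and Damle bounded its error using the trailing singular values and the principal angles between the selected coordinates and the leading right singular subspace. This paper studies the best possible bound of this kind, namely the largest error compatible with a given spectrum and given angles. We find this worst case in closed form, in every unitarily invariant norm, whenever the terms of the formula lie below the corresponding singular values by a factor $\sqrt3$. For each Schatten norm we find the smallest factor that suffices; for the Frobenius norm it is $\sqrt2$. No singular value gap is required. For arbitrary spectra and angles, we determine the worst-case Frobenius error within a factor $\sqrt2$, and the worst-case excess of the squared error over its optimal value within a factor $3$. The main tool is a rearrangement inequality for three noncommuting matrices.
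\end{abstract}

\section{Introduction}

An interpolative decomposition of $A\in\R^{m\times n}$ is a low-rank approximation
\[
A\approx A_{:,J}(A_{:,J})^\dagger A,\qquad\text{with error}\qquad E=A-A_{:,J}(A_{:,J})^\dagger A,
\]
where $J$ is a set of $k$ skeleton column indices. Two kinds of structure govern the size of $E$. One is the list of singular values $\sigma_1\ge\dots\ge\sigma_n$ of $A$. The other is the position of $\cI_J=\operatorname{span}\{e_j:j\in J\}$ relative to the span $\cV_k$ of the first $k$ right singular vectors. This position is recorded by the principal angles $\varphi_1\ge\dots\ge\varphi_k$, which the Golub--Klema--Stewart (GKS) algorithm \cite{GKS} is designed to keep away from $\pi/2$.

Write $\Sigma_\perp=\diag(\sigma_{k+1},\dots,\sigma_n)$ and $r_k=\|\Sigma_\perp\|_\F^2/\|\Sigma_\perp\|_2^2$. The main theorem of Armstrong, Buzali, and Damle \cite{ABD} gives, for $k\le n/2$, $\sigma_k>\sigma_{k+1}$ and $\varphi_1<\pi/2$, the a priori bounds
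\begin{equation}\label{eq:abd}
\|E\|_2\le\|\Sigma_\perp\|_2\sec\varphi_1,\qquad
\|E\|_\F\le\|\Sigma_\perp\|_\F\sqrt{1+\frac1{r_k}\sum_{i=1}^k\tan^2\varphi_i}.
\end{equation}
It also gives the a posteriori bound $\|E\|_2\le\|\Sigma_\perp\|_2\,\sigma_1(E)/\sigma_{k+1}(E)$, which is aimed at flat trailing spectra. The first inequality in \eqref{eq:abd} goes back to Hong and Pan \cite{HP}, and the second rests on \cite[Theorem 9.1]{HMT}. Neither involves $\sigma_1,\dots,\sigma_k$, and both diverge as $\varphi_1\to\pi/2$, although $\sigma_i(E)\le\sigma_i$ always holds.

Several refinements are available. Analyses of the same type exist for unitarily invariant norms \cite{Saibaba}, in terms of parallel sums \cite{TW}, and for approximate singular subspaces \cite{Damle}. The oblique projector of \cite{SE} and the classical product inequality for singular values give
\begin{equation}\label{eq:product}
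\|E\|\le\|\diag(\sigma_{k+i}\sec\varphi_i)\|,\qquad\text{where }\varphi_i=0\text{ for }i>k,
\end{equation}
in every unitarily invariant norm. We claim no novelty for \eqref{eq:product}, which shares both defects of \eqref{eq:abd}. Gu \cite[Theorem 4.4]{Gu} removes the divergence using $\sigma_1$, but his bound sees only the largest angle. The closest work in method is that of Knyazev and Argentati \cite{KA} on majorization bounds for Ritz values. Those bounds apply here because the numbers $\sigma_i(E)^{-2}$ are Ritz values of $(A\tp A)^{-1}$. In particular, the classical estimate \cite[eq.~(2.6)]{KA} yields the optimal bound in the spectral norm. Their multiplicative bound \cite[Theorem 2.3]{KA} uses all the angles, but of the leading singular values it uses only $\sigma_1$.

This paper asks for the endpoint of such refinements: given all the singular values and all the angles, how large can $\|E\|$ be? Outside the spectral norm, the difficulty is that three lists interact: the leading singular values, the trailing singular values, and the angles. They are the spectra of three matrices that need not commute, and we will see that the worst case is sometimes a noncommuting one.

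\subsection{Main Contributions}

Let $A$ have full column rank, and put $d=n-k$. For $a\ge b>0$ define
\[
\eta(a,b,\varphi)=\left(\frac{\sin^2\varphi}{a^2}+\frac{\cos^2\varphi}{b^2}\right)^{-1/2},
\qquad \eta_i=\eta(\sigma_i,\sigma_{k+i},\varphi_i)\quad(1\le i\le d).
\]
The function $\eta$ is nondecreasing in each argument, so $\eta_1\ge\dots\ge\eta_d$. Moreover $\sigma_{k+i}\le\eta_i\le\min\{\sigma_i,\sigma_{k+i}\sec\varphi_i\}$.

Given a unitarily invariant norm, write $\|\eta\|=\|\diag(\eta_1,\dots,\eta_d)\|$. Let $W$ be the supremum of $\|E\|$ over all matrices with the given singular values and angles. Thus $W$ is the best bound that can be stated in terms of these data. A subscript $(p)$ denotes the Schatten $p$-norm, $1\le p<\infty$, so that $\|\cdot\|_{(2)}=\|\cdot\|_\F$. The following statement collects Theorems \ref{thm:exact}--\ref{thm:excess}.

\begin{theorem}\label{thm:main}
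Let $1\le k<n$ and $|J|=k$.
\begin{enumerate}
\item[(a)] If $\eta_i^2\le\frac{p}{p+2}\sigma_i^2$ for every $i$ with $\varphi_i>0$, then $W_{(p)}=\|\eta\|_{(p)}$. The constant $\frac p{p+2}$ cannot be increased. If the condition holds with $p=1$, then $W=\|\eta\|$ in every unitarily invariant norm.
\item[(b)] If $\varphi_1<\pi/2$ and $w_i=(\sigma_i^2-\sigma_{k+i}^2)/(\sigma_i^2+\sigma_{k+i}^2\tan^2\varphi_i)$, then
\[
\|E\|_\F\le\|\Sigma_\perp\|_\F\sqrt{1+\frac1{r_k}\sum_{i=1}^{d}\frac{\sigma_{k+i}^2}{\sigma_{k+1}^2}\max\{w_i,\tfrac12\}\tan^2\varphi_i}.
\]
This bound equals $W_{(2)}$ if $w_i\ge\frac12$ whenever $\varphi_i>0$. The constant $\frac12$ cannot be decreased.
\item[(c)] For all data and every unitarily invariant norm, $\|\eta\|\le W\le2\|\eta\|$. Also $W_{(p)}\le2^{1/p}\|\eta\|_{(p)}$, and both constants are optimal. If the trailing singular values are equal, then $W=\|\eta\|$.
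\item[(d)] Let $p\ge2$ and $\cA_p(a)=\max_\pi\sum_{i=1}^d\eta(a,\sigma_{k+\pi(i)},\varphi_i)^p$, where $\pi$ ranges over permutations. For all data, $\cA_p(\sigma_k)\le W_{(p)}^p\le\cA_p(\sigma_1)$ and
\[
\Lambda\le W_{(p)}^p-\|\Sigma_\perp\|_{(p)}^p\le3\Lambda,\qquad
\Lambda=\max\{\cA_p(\sigma_k),\|\eta\|_{(p)}^p\}-\|\Sigma_\perp\|_{(p)}^p.
\]
\end{enumerate}
\end{theorem}

Since $w_i<1$, part (b) improves every nonzero term of the sum in \eqref{eq:abd}. It also improves the Frobenius case of \eqref{eq:product}. Parts (c) and (d) remain finite at $\varphi_1=\pi/2$, and they can gain an unbounded factor over both bounds. No part assumes $\sigma_k>\sigma_{k+1}$ or $k\le n/2$.

We do not obtain an exact formula for all data. When the condition in (a) fails and neither part of the spectrum is flat, we determine $W$ only within the stated factors. Section \ref{sec:excess} shows by example that in this regime no pairing of the three lists need be extremal.

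\section{Background and Notation}

From now on we allow oversampling: $k\le|J|<n$ and $d=n-|J|$. Let $A=U\Sigma V\tp$ be a singular value decomposition, and let $\Sigma_k=\diag(\sigma_1,\dots,\sigma_k)$. The numbers $\cos\varphi_i$, $i\le k$, are the singular values of $V_{J,1:k}$. At most $\min\{k,d\}$ of the angles are nonzero, and we set $\varphi_i=0$ for $i>k$.

Fix $J$, a list of such angles, and $\sigma_1\ge\dots\ge\sigma_n>0$. We call $A$ \emph{admissible} if it has a singular value decomposition with these singular values and angles. The supremum defining $W$ is over admissible matrices. For upper bounds the full rank assumption is harmless. Indeed, $\|Ex\|_2=\min_{z\in\cI_J}\|A(x+z)\|_2$, so appending the rows of $\varepsilon I$ to $A$ preserves $V$ and can only increase the error. One may then let $\varepsilon\to0$.

Eigenvalues $\lambda_1\le\lambda_2\le\cdots$ of symmetric matrices are listed in increasing order. Besides interlacing and the Courant--Fischer theorem, we use the following standard facts; see \cite{Bhatia}.
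\begin{enumerate}
\item[(F1)] If $\sum_{i\le r}\sigma_i(X)\le\sum_{i\le r}\sigma_i(Y)$ for all $r$, then $\|X\|\le\|Y\|$ in every unitarily invariant norm.
\item[(F2)] We have $\sum_{i\le r}\sigma_i(XY)^2\le\sum_{i\le r}\sigma_i(X)^2\sigma_i(Y)^2$. On symmetric matrices, $\lambda_1+\dots+\lambda_r$ is superadditive.
\item[(F3)] Let $u,v$ be nondecreasing positive lists with $\sum_{i\le r}u_i\ge\sum_{i\le r}v_i$ for all $r$. Then $\sum_{i\le r}u_i^{-q}\le\sum_{i\le r}v_i^{-q}$ for all $r$ and all $q>0$.
\item[(F4)] For smooth convex $f$, the function $\tr f(B)$ is convex with gradient $f'(B)$. In an eigenbasis of $B$, its second derivative in the direction $Z$ is $\sum_{i,j}\frac{f'(\lambda_i)-f'(\lambda_j)}{\lambda_i-\lambda_j}Z_{ij}^2$, where the quotient means $f''(\lambda_i)$ if $\lambda_i=\lambda_j$.
\end{enumerate}

For $1\le i\le d$ put $c_i=\cos\varphi_i$ and $s_i=\sin\varphi_i$, and let $C=\diag(c_i)$ and $S=\diag(s_i)$. Given nondecreasing lists $h,t\in\R^d$, define
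\[
\cB(h,t,\varphi)=\{SHS+CKC:\ H,K\text{ real symmetric with eigenvalues }h,t\text{ respectively}\}.
\]
The lists that arise from an interpolative decomposition are
\begin{equation}\label{eq:ht}
h_i=\sigma_{\min\{i,k\}}^{-2},\qquad t_i=\sigma_{k+i}^{-2},\qquad\text{for which}\qquad s_i^2h_i+c_i^2t_i=\eta_i^{-2}.
\end{equation}
The next lemma is a standard combination of the block inverse formula and the CS decomposition.

\begin{lemma}\label{lem:model}
Let $h,t$ be given by \eqref{eq:ht}.
\begin{enumerate}
\item[(i)] If $A$ is admissible, then $E$ has rank $d$, and some $B\in\cB(h,t,\varphi)$ satisfies $\sigma_i(E)\le\lambda_i(B)^{-1/2}$ for $1\le i\le d$.
\item[(ii)] For each permutation $\pi$ of $\{1,\dots,d\}$, there is an admissible $A$ for which the nonzero singular values of $E$ are $\eta(\sigma_{\min\{i,k\}},\sigma_{k+\pi(i)},\varphi_i)$, $1\le i\le d$. In particular, $W\ge\|\eta\|$.
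\item[(iii)] If $|J|=k=d$, then for each $B\in\cB(h,t,\varphi)$ some admissible $A$ gives equality in (i).
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:model}.
\end{proof}

\section{Worst-Case Analyses of Interpolative Decompositions}

We first give a rearrangement inequality (Section \ref{sec:rearr}) and derive the exact worst case from it (Section \ref{sec:exact}). We then treat arbitrary data, for the total error (Section \ref{sec:all}) and for the excess error (Section \ref{sec:excess}).

\subsection{A Rearrangement Inequality}\label{sec:rearr}

By Lemma \ref{lem:model}, a large error corresponds to small eigenvalues of $SHS+CKC$. The natural candidate for the worst case aligns the largest angle with the smallest eigenvalues of $H$ and $K$, the second largest angle with the second smallest eigenvalues, and so on. The next theorem says when this candidate is correct.

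\begin{theorem}\label{thm:rearr}
Let $q>0$, let $h,t\in\R^d$ be nondecreasing positive lists, and let $\pi/2\ge\varphi_1\ge\dots\ge\varphi_d\ge0$. Put $b_i=s_i^2h_i+c_i^2t_i$, and suppose that
\begin{equation}\label{eq:cond}
b_i\ge(1+1/q)\,h_i\qquad\text{whenever }\varphi_i>0.
\end{equation}
Then for every $B\in\cB(h,t,\varphi)$ and every convex nondecreasing $\chi:\R\to\R$,
\[
\tr\chi(B^{-q})\le\sum_{i=1}^d\chi(b_i^{-q}).
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:rearr}.
\end{proof}

Condition \eqref{eq:cond} compares each $b_i$ with its own $h_i$ only. To exploit it, the proof removes one index at a time and uses a different spectral shift at each step. As in Fiedler's work on determinants \cite{Fiedler}, we study a maximizer over orthogonal orbits. Here, however, stationarity alone does not force the matrices to commute. We first produce one common eigenvector by summing the stationarity equations over the spectral cuts of $B$. We then use the second variation to show that this vector carries the first entry of each list.

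\subsection{The Exact Worst Case}\label{sec:exact}

Taking $q=p/2$ in Theorem \ref{thm:rearr} gives our main result.

\begin{theorem}\label{thm:exact}
Let $1\le p<\infty$, and suppose that
\begin{equation}\label{eq:condp}
\eta_i^2\le\frac p{p+2}\,\sigma_i^2\qquad\text{whenever }\varphi_i>0.
\end{equation}
Then every admissible $A$ satisfies
\begin{equation}\label{eq:major}
\sum_{i=1}^r\sigma_i(E)^p\le\sum_{i=1}^r\eta_i^p\qquad(1\le r\le d),
\end{equation}
and a single admissible matrix gives equality for all $r$. Hence $W_{(p)}=\|\eta\|_{(p)}$. If $p=1$, then $W=\|\eta\|$ in every unitarily invariant norm. For each $p$, the conclusion $W_{(p)}=\|\eta\|_{(p)}$ becomes false if $p/(p+2)$ is replaced by a larger constant.
\end{theorem}
\begin{proof}
See Appendix \ref{app:exact}.
\end{proof}

Condition \eqref{eq:condp} holds for all $p$ if $\sigma_{k+i}\sec\varphi_i\le\sigma_i/\sqrt3$ whenever $\varphi_i>0$. It compares singular values that are $k$ places apart, so it allows $\sigma_k=\sigma_{k+1}$ when $k\ge2$. For example, GKS with the Gu--Eisenstat factorization and parameter $f>1$ ensures $\sec^2\varphi_1\le1+f^2k(n-k)$ \cite{ABD,GE}. If $\sigma_j=\rho^j$ for some $\rho<1$, the condition therefore holds as soon as $3\rho^{2k}(1+f^2k(n-k))\le1$.

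If \eqref{eq:condp} fails at some indices, we may raise the corresponding leading singular values until it holds. In the Frobenius norm this gives a bound with no condition on the spectrum.

\begin{theorem}\label{thm:frob}
Let $\varphi_1<\pi/2$, and let $w_i$ be as in Theorem \ref{thm:main}. Every admissible $A$ satisfies
\begin{equation}\label{eq:frob}
\|E\|_\F^2\le\sum_{i=1}^d\sigma_{k+i}^2\left(1+\max\{w_i,\tfrac12\}\tan^2\varphi_i\right).
\end{equation}
Equality is attained if $w_i\ge\frac12$ whenever $\varphi_i>0$. The inequality becomes false if $\frac12$ is replaced by a smaller constant.
\end{theorem}
\begin{proof}
See Appendix \ref{app:frob}.
\end{proof}

\subsection{An Error Bound for Arbitrary Spectra and Angles}\label{sec:all}

Without \eqref{eq:condp}, the aligned arrangement can be wasteful. If $\eta_i$ is already close to its ceiling $\sigma_i$, then a large angle and a large trailing singular value may cause more error separately than together. The next theorem shows that this can at most duplicate each $\eta_i$.

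\begin{theorem}\label{thm:all}
For all data and every unitarily invariant norm,
\[
\|\eta\|\le W\le\|\diag(\eta_{\lceil i/2\rceil}:1\le i\le d)\|\le2\|\eta\|.
\]
Consequently $W_{(p)}\le2^{1/p}\|\eta\|_{(p)}$, and $W=\eta_1$ in the spectral norm. The constants $2$ and $2^{1/p}$ are optimal. If $\sigma_{k+1}=\dots=\sigma_{k+d}$, then $W=\|\eta\|$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:all}.
\end{proof}

The spectral norm case is the classical Ritz value estimate mentioned in the introduction. The last assertion gives the optimal a priori bound for flat trailing spectra, which is the setting of the a posteriori bound in \cite{ABD}.

\subsection{The Excess Error}\label{sec:excess}

When $r_k$ is large, $\|E\|_\F$ may be very close to $\|\Sigma_\perp\|_\F$, and a constant factor on the total error says little. The relevant quantity is then the excess over
\[
O_p=\sum_{i=1}^d\sigma_{k+i}^p,
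\]
which equals $\|\Sigma_\perp\|_{(p)}^p$ when $|J|=k$. We describe it using the function $\cA_p(a)$ of Theorem \ref{thm:main}, which is the value of a $d\times d$ linear assignment problem.

\begin{theorem}\label{thm:excess}
Let $2\le p<\infty$ and $\Lambda=\max\{\cA_p(\sigma_k),\|\eta\|_{(p)}^p\}-O_p$. For all data,
\[
\cA_p(\sigma_k)\le W_{(p)}^p\le\cA_p(\sigma_1)
\qquad\text{and}\qquad
\Lambda\le W_{(p)}^p-O_p\le3\Lambda.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:excess}.
\end{proof}

Suppose that only $\Sigma_\perp$, the angles, and $a=\|A\|_2$ are known. Then the worst case of $\|E\|_{(p)}^p$ is exactly $\cA_p(a)$, attained with $\sigma_1=\dots=\sigma_k=a$. So $\cA_p(\sigma_1)$ is at least as strong as any bound on $\|E\|_{(p)}^p$ that uses only these data.

The gain can be large. Take $|J|=k$, $n=2k$, $\sigma_1=\dots=\sigma_k=a>1=\sigma_{k+1}$ and $\tan^2\varphi_i=ka^2$, and let the remaining singular values tend to zero. The bound on $\|E\|_\F^2$ from \eqref{eq:abd} tends to $1+k^2a^2$. The bound from \eqref{eq:product} and the trivial bound $\|A\|_\F^2$ both tend to $1+ka^2$. The limit of $\cA_2(a)$ is at most $a^2$.

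Finally, we show that no formula based on pairing the three lists is exact for all data. Take $|J|=k=d=2$, $h=(0.9,1.1)$, $t=(1.5,2.5)$ and $C^2=\diag(0.4,0.6)$. The four diagonal choices of $H$ and $K$ give matrices $B$ with eigenvalues
\[
(1.14,1.94),\qquad(1.26,1.86),\qquad(1.34,1.54),\qquad(1.26,1.66).
\]
In each case $\tr B^{-1}<1.397$. The matrices
\[
H=\begin{bmatrix}0.95&\sqrt3/20\\ \sqrt3/20&1.05\end{bmatrix},\qquad
K=\begin{bmatrix}2.25&\sqrt3/4\\ \sqrt3/4&1.75\end{bmatrix}
\]
also have eigenvalues $h$ and $t$. They give $B_{11}=B_{22}=1.47$ and $B_{12}^2=0.0648$, so $\tr B^{-1}=2.94/2.0961>1.402$. By Lemma \ref{lem:model}(iii), this is the squared Frobenius error of an admissible matrix.

\section{Conclusions}

We have determined the largest error of an interpolative decomposition with given singular values and principal angles, under a gap-free condition whose constant is optimal in each Schatten norm. The answer is also exact for flat trailing spectra and, for $p\ge2$, when the leading singular values are known only through $\|A\|_2$. For all other data our upper and lower bounds agree within absolute constants. Two questions remain open: the exact Frobenius worst case when the extremal matrices do not commute, and the corresponding theory for angles measured against an approximate singular subspace.

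\appendix
\section{Proofs}

\subsection{Proof of the Reduction Lemma}\label{app:model}

Let $J^c$ be the complement of $J$. The matrix $E\tp E$ vanishes outside its $J^c\times J^c$ block. That block is the Schur complement of $(A\tp A)_{J,J}$ in $A\tp A$, so its inverse is
\[
B_0=\big((A\tp A)^{-1}\big)_{J^c,J^c}=Z_1\tp\Sigma_k^{-2}Z_1+Z_2\tp\Sigma_\perp^{-2}Z_2,
\qquad Z=\begin{bmatrix}Z_1\\Z_2\end{bmatrix}=(V_{J^c,:})\tp,
\]
where $Z_1$ has $k$ rows. Thus $E$ has rank $d$ and $\sigma_i(E)=\lambda_i(B_0)^{-1/2}$.

We have $Z\tp Z=I$, and $Z_1Z_1\tp=I-(V_{J,1:k})\tp V_{J,1:k}$ has eigenvalues $\sin^2\varphi_i$. After an orthogonal change of basis in $\R^d$, therefore, $Z_1\tp Z_1=S^2$ and $Z_2\tp Z_2=C^2$. If $k<d$, append $d-k$ zero rows to $Z_1$ and $d-k$ copies of $\sigma_k$ to the diagonal of $\Sigma_k$; this does not change $B_0$. Now $Z_1=Q_1S$ and $Z_2=Q_2C$, where $Q_1$ and $Q_2$ each have $d$ orthonormal columns. Interlacing gives
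\[
\lambda_i(Q_1\tp\Sigma_k^{-2}Q_1)\ge h_i,\qquad\lambda_i(Q_2\tp\Sigma_\perp^{-2}Q_2)\ge t_i.
\]
Lower these eigenvalues to $h_i$ and $t_i$, keeping the eigenvectors. The resulting matrices $H,K$ satisfy $B_0\succeq SHS+CKC$, which proves (i).

Conversely, every $n\times d$ matrix $Z$ with orthonormal columns equals $(V_{J^c,:})\tp$ for some orthogonal $V$. If $Z_1\tp Z_1=S^2$, then $A=U\Sigma V\tp$ is admissible. For (ii), let the $i$th column of $Z$ be $s_ie_i+c_ie_{k+\pi(i)}$, recalling that $s_i=0$ for $i>k$. Then $B_0=\diag(s_i^2h_i+c_i^2t_{\pi(i)})$. For (iii), take $Z_1=Q_1S$ and $Z_2=Q_2C$ with arbitrary orthogonal $Q_1,Q_2$. \qed

\subsection{Proof of the Rearrangement Inequality}\label{app:rearr}

By mollifying $\chi$ and adding a small increasing linear function, we may assume that $\chi$ is smooth and $\chi'>0$. Put $f(\lambda)=\chi(\lambda^{-q})$, which is convex on $(0,\infty)$. Let $\Phi(h,t,\varphi)$ be the maximum of $\tr f(B)$ over $\cB(h,t,\varphi)$.

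The theorem is trivial if $d=1$ or $\varphi_1=0$. By induction on $d$, it suffices to prove for $d\ge2$ that
\begin{equation}\label{eq:deflate}
b_1\ge(1+1/q)h_1\quad\Longrightarrow\quad\Phi(h,t,\varphi)\le f(b_1)+\Phi(h',t',\varphi'),
\end{equation}
where $h',t',\varphi'$ are the lists with their first entries deleted. The function $\Phi$ is continuous in the data. In proving \eqref{eq:deflate} we may therefore assume that its hypothesis is strict, that the $h_i$ are distinct, that the $t_i$ are distinct, and that $0<\varphi_i<\pi/2$ for all $i$.

The hypothesis forces $t_1>h_1$. Hence every $B\in\cB(h,t,\varphi)$ satisfies $B\succeq h_1S^2+t_1C^2\succeq b_1I$. Define
\[
\nu(\lambda)=-f'(\lambda)=q\lambda^{-q-1}\chi'(\lambda^{-q}),\qquad\psi(\lambda)=(\lambda-h_1)\nu(\lambda).
\]
The factor $\chi'(\lambda^{-q})$ is positive and nonincreasing. The function $(\lambda-h_1)\lambda^{-q-1}$ is positive with negative derivative for $\lambda>(1+1/q)h_1$. Therefore
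\begin{equation}\label{eq:mono}
\nu>0,\qquad\nu'<0,\qquad\psi'<0\qquad\text{on }[b_1,\infty).
\end{equation}
Subtract $h_1I$ from $H$, $K$ and $B$, and translate $f,\nu,\psi$ and the lists accordingly. From now on $h_1=0$ and $\psi(\lambda)=\lambda\nu(\lambda)$, and \eqref{eq:mono} still holds.

\medskip\noindent\emph{Step 1: first-order conditions.}
Let $H,K$ attain the maximum, and put
\[
X=CKC,\qquad Y=SHS\succeq0,\qquad B=X+Y,\qquad N=\nu(B)\succ0,\qquad\Psi=\psi(B)=BN.
\]
For every $\tilde B\in\cB(h,t,\varphi)$, (F4) gives $0\ge\tr f(\tilde B)-\tr f(B)\ge-\tr N(\tilde B-B)$. Thus $H$ minimizes $\tr(SNS\,\tilde H)$ over its orthogonal orbit, and $K$ minimizes $\tr(CNC\,\tilde K)$ over its orbit. Differentiating along rotations shows that $H$ commutes with $SNS$ and that $K$ commutes with $CNC$.

Let the unit vector $v$ span $\ker H$. Since $H$ has simple eigenvalues, $SNS$ is diagonal in the eigenbasis of $H$. Its eigenvalue $\zeta$ at $v$ is its largest, because otherwise exchanging two eigenvalues of $H$ would lower $\tr(SNS\,H)$. Set $y=S^{-1}v$ and $L=\zeta N^{-1}-S^2$. Then
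\begin{equation}\label{eq:kernels}
L\succeq0,\qquad Ly=0,\qquad\ker Y=\R y.
\end{equation}

The two commutation relations give $XNC^2=C^2NX$ and $YNS^2=S^2NY$. Substitute $X=B-Y$ and $C^2=I-S^2$ in the first, and cancel terms using the second. This leaves $NY-YN=\Psi S^2-S^2\Psi$. Since $\Psi$ commutes with $N^{-1}$,
\begin{equation}\label{eq:comm}
(NY-YN)+(\Psi L-L\Psi)=0.
\end{equation}

\medskip\noindent\emph{Step 2: $v$ is a common eigenvector.}
Let $\mu_1<\dots<\mu_\ell$ be the distinct eigenvalues of $B$, and let $y=y_1+\dots+y_\ell$ be the decomposition of $y$ along the eigenspaces. Write $\nu_i=\nu(\mu_i)$ and $\psi_i=\psi(\mu_i)$. By \eqref{eq:comm},
\begin{equation}\label{eq:pairs}
(\nu_i-\nu_j)\,y_i\tp Yy_j+(\psi_i-\psi_j)\,y_i\tp Ly_j=0\qquad(i<j).
\end{equation}
Put $z_r=y_1+\dots+y_r$. Since $Yy=0$, we have $z_r\tp Yz_r=-\sum_{i\le r<j}y_i\tp Yy_j$, and the same identity holds for $L$. Sum \eqref{eq:pairs} over $i<j$, writing $\nu_i-\nu_j=\sum_{i\le r<j}(\nu_r-\nu_{r+1})$ and likewise for $\psi$. The result is
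\[
\sum_{r=1}^{\ell-1}\Big[(\nu_r-\nu_{r+1})\,z_r\tp Yz_r+(\psi_r-\psi_{r+1})\,z_r\tp Lz_r\Big]=0.
\]
The coefficients are positive by \eqref{eq:mono}, and $Y,L\succeq0$. Hence each $z_r$ lies in $\ker Y=\R y$. As $z_r$ is an orthogonal projection of $y$, it equals $0$ or $y$. It follows that $y$ is an eigenvector of $B$.

Now $Ly=0$ shows that $y$ is an eigenvector of $S^2$, and hence of $S$ and $C$. In particular $y$ is a multiple of $v$. Finally, $Xy=By$ shows that $y$ is an eigenvector of $K=C^{-1}XC^{-1}$.

In an orthonormal basis beginning with $v$ we may therefore write
\[
C=c\oplus\hat C,\quad S=s\oplus\hat S,\quad H=0\oplus\hat H,\quad K=\tau\oplus\hat K,\quad B=b\oplus\hat B,\quad N=\nu_0\oplus\hat N.
\]
Here $b=c^2\tau$, $\nu_0=\nu(b)$ and $\zeta=s^2\nu_0$. Put
\[
M=\hat K-\tau I,\qquad\Delta=\hat C^2-c^2I=s^2I-\hat S^2.
\]
Both $M$ and $\hat H$ are invertible, because the eigenvalues of $K$ and $H$ are simple. We will show that $\Delta\succeq0$ and $M\succ0$. This means that $c=c_1$ and $\tau=t_1$. Then $b=b_1$ and $\hat B$ is orthogonally similar to a member of $\cB(h',t',\varphi')$, which proves \eqref{eq:deflate}.

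\medskip\noindent\emph{Step 3: second-order conditions.}
For $\alpha\in\R^{d-1}$ let $\Omega_\alpha=\left[\begin{smallmatrix}0&\alpha\tp\\-\alpha&0\end{smallmatrix}\right]$. Then
\[
e^{\varepsilon\Omega_\alpha}Ke^{-\varepsilon\Omega_\alpha}
=K+\varepsilon\begin{bmatrix}0&\alpha\tp M\\M\alpha&0\end{bmatrix}
+\varepsilon^2\begin{bmatrix}\alpha\tp M\alpha&0\\0&-\frac12(M\alpha\alpha\tp+\alpha\alpha\tp M)\end{bmatrix}+O(\varepsilon^3).
\]
Rotate $H$ at the same time by $e^{\varepsilon\Omega_\beta}$; its expansion is the same with $\hat H,\beta$ in place of $M,\alpha$. The first-order change in $B$ is off-diagonal, with lower left block $u_1+u_2$, where
\[
u_1=c\hat CM\alpha,\qquad u_2=s\hat S\hat H\beta.
\]
The vectors $u_1,u_2\in\R^{d-1}$ can be prescribed arbitrarily. Define
\[
G=g(\hat B),\qquad g(\lambda)=\frac{\nu(b)-\nu(\lambda)}{\lambda-b},\qquad g(b)=-\nu'(b).
\]
Since $bg(\lambda)-\nu(\lambda)=(\psi(b)-\psi(\lambda))/(\lambda-b)$, \eqref{eq:mono} gives
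\begin{equation}\label{eq:G}
G\succ0,\qquad bG\succ\hat N.
\end{equation}

By (F4), the coefficient of $\varepsilon^2$ in $\tr f(B)$ along this rotation is
\[
(u_1+u_2)\tp G(u_1+u_2)-\alpha\tp M(c^2\nu_0I-\hat C\hat N\hat C)\alpha-\beta\tp\hat H(s^2\nu_0I-\hat S\hat N\hat S)\beta.
\]
It is nonpositive at a maximum. Thus, for all $u_1,u_2$,
\begin{equation}\label{eq:second}
(u_1+u_2)\tp G(u_1+u_2)\le u_1\tp P_1u_1+u_2\tp P_2u_2,
\end{equation}
where
\begin{align*}
P_1&=c^{-2}\hat C^{-1}(c^2\nu_0I-\hat C\hat N\hat C)M^{-1}\hat C^{-1},\\
P_2&=s^{-2}\hat S^{-1}(s^2\nu_0I-\hat S\hat N\hat S)\hat H^{-1}\hat S^{-1}.
\end{align*}
These matrices are symmetric by the commutation relations of Step 1, and \eqref{eq:second} gives $P_1,P_2\succeq G\succ0$. Let $R_i=P_i^{-1}$. Taking $u_i=R_ix$ in \eqref{eq:second} gives $(R_1+R_2)G(R_1+R_2)\preceq R_1+R_2$, and so
\[
R_0:=G^{-1}-R_1-R_2\succeq0.
\]

\medskip\noindent\emph{Step 4: an inertia argument.}
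Put $F=\nu_0I-\hat N$. The definitions of $P_1$, $P_2$ and $G$ give
\begin{equation}\label{eq:three}
\hat CM\hat C=R_1(F-c^{-2}\hat N\Delta),\qquad
\hat S\hat H\hat S=R_2(F+s^{-2}\hat N\Delta),\qquad
\hat B-bI=G^{-1}F.
\end{equation}
Inserting these into the identity $\hat B-bI=\hat CM\hat C+\hat S\hat H\hat S+\tau\Delta$ yields
\[
R_0F=R_3\hat N\Delta,\qquad R_3:=\tau\hat N^{-1}-c^{-2}R_1+s^{-2}R_2.
\]
By \eqref{eq:G},
\[
c^2R_3-R_0=(b\hat N^{-1}-G^{-1})+s^{-2}R_2\succ0.
\]
Hence $R_3\succ0$, the matrix $T=R_3^{-1}R_0$ has all its eigenvalues in $[0,c^2)$, and $\hat N\Delta=TF$.

Consider the symmetric matrices
\[
D_\theta=F\hat N+\theta\hat N\Delta\hat N=(I+\theta T)F\hat N,\qquad\theta\ge-c^{-2}.
\]
The factor $I+\theta T$ is invertible on this whole range. At $\theta=s^{-2}$ we have
\[
D_\theta=s^{-2}\hat N(\zeta\hat N^{-1}-\hat S^2)\hat N,
\]
which is positive semidefinite by \eqref{eq:kernels}. It is also invertible, by the second identity in \eqref{eq:three}. So $F$ is invertible, every $D_\theta$ is invertible, and by continuity every $D_\theta$ is positive definite.

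Letting $\theta\to\infty$ gives $\Delta\succeq0$. Taking $\theta=-c^{-2}$ gives $c^2\nu_0\hat N\succ\hat N\hat C^2\hat N$, or equivalently $c^2\nu_0I-\hat C\hat N\hat C\succ0$. This last matrix commutes with $M^{-1}$, and their product is positive definite because $P_1\succ0$. Therefore $M\succ0$, as required. \qed

\subsection{Proof of the Exact Worst-Case Formula}\label{app:exact}

For the lists \eqref{eq:ht} and $q=p/2$, condition \eqref{eq:condp} is the same as \eqref{eq:cond}. Apply Lemma \ref{lem:model}(i) and Theorem \ref{thm:rearr} with $\chi(x)=\max\{x-\eta_r^p,0\}$. This gives
\[
\sum_{i=1}^r\sigma_i(E)^p-r\eta_r^p\le\sum_{i=1}^d\chi(\sigma_i(E)^p)\le\sum_{i=1}^d\chi(\eta_i^p)=\sum_{i=1}^r\eta_i^p-r\eta_r^p,
\]
which is \eqref{eq:major}. Lemma \ref{lem:model}(ii) with the identity permutation gives equality. The statement about all unitarily invariant norms follows from (F1).

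To see that the constant is optimal, fix $0<\theta<2/p$ and a small $\delta>0$. Take $|J|=k=d=2$ and
\begin{equation}\label{eq:example}
h=(1,1),\qquad t=(1+4\theta,\,1+4\theta e^\delta),\qquad(c_1^2,c_2^2)=(\tfrac14,\tfrac14e^\delta).
\end{equation}
Then $\eta_i^2\le\sigma_i^2/(1+\theta)$ for $i=1,2$. Put $\gamma(u)=(1+\theta e^u)^{-q}$. We have $\|\eta\|_{(p)}^p=\gamma(0)+\gamma(2\delta)$, while the transposition in Lemma \ref{lem:model}(ii) gives $\|E\|_{(p)}^p=2\gamma(\delta)$. Since
\[
\gamma''(0)=q\theta(q\theta-1)(1+\theta)^{-q-2}<0,
\]
the second value is larger for small $\delta$. Finally, $1/(1+\theta)$ decreases to $p/(p+2)$ as $\theta$ increases to $2/p$. \qed

\subsection{Proof of the Frobenius Norm Bound}\label{app:frob}

Direct calculation gives
\begin{equation}\label{eq:w}
\eta_i^2=\sigma_{k+i}^2(1+w_i\tan^2\varphi_i),\qquad w_i=1-\eta_i^2/\sigma_i^2.
\end{equation}
Let $\tilde h_i=\min\{h_i,\,c_i^2t_i/(1+c_i^2)\}$. This list is positive and nondecreasing, and $(\tilde h,t,\varphi)$ satisfies \eqref{eq:cond} with $q=1$. Take $B$ from Lemma \ref{lem:model}(i), and lower the eigenvalues of $H$ from $h$ to $\tilde h$. This can only increase $\tr B^{-1}$, so Theorem \ref{thm:rearr} gives
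\[
\|E\|_\F^2\le\sum_{i=1}^d\frac1{s_i^2\tilde h_i+c_i^2t_i}=\sum_{i=1}^d\max\Big\{\eta_i^2,\ \frac{1+c_i^2}{2c_i^2t_i}\Big\}.
\]
The second entry of the maximum equals $\sigma_{k+i}^2(1+\frac12\tan^2\varphi_i)$. Together with \eqref{eq:w}, this proves \eqref{eq:frob}.

If $w_i\ge\frac12$ whenever $\varphi_i>0$, the bound equals $\|\eta\|_\F^2$, which is attained by Lemma \ref{lem:model}(ii). In example \eqref{eq:example} with $p=2$ we have $w_i\ge\theta/(1+\theta)$, and this tends to $\frac12$ as $\theta\to1$. Yet the error in that example exceeds $\|\eta\|_\F$. Hence $\frac12$ cannot be decreased. \qed

\subsection{Proof of the Bound for Arbitrary Data}\label{app:all}

Take $B=SHS+CKC$ from Lemma \ref{lem:model}(i). We shift the spectrum to split $B$ into semidefinite parts, a familiar device in the study of Ritz values. With $\mu=\sigma_k^{-2}$,
\[
B=\mu I+X-Y,\qquad X=C(K-\mu I)C\succeq0,\qquad Y=S(\mu I-H)S\succeq0.
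\]
Put $x_i=\lambda_i(X)$, $\bar x_i=c_i^2(t_i-\mu)$ and $\bar y_i=s_i^2(\mu-h_i)$. The list $\bar y$ is nonincreasing, $0\le\bar y_i<\mu$, and $\mu+\bar x_i-\bar y_i=\eta_i^{-2}$.

By (F2), the $r$ largest eigenvalues of $Y$ sum to at most $\bar y_1+\dots+\bar y_r$. Superadditivity then gives $\sum_{i\le r}\lambda_i(B)\ge\sum_{i\le r}(\mu+x_i-\bar y_i)$ for every $r$. By (F3),
\begin{equation}\label{eq:split}
\sum_{i=1}^r\sigma_i(E)^p\le\sum_{i=1}^r(\mu+x_i-\bar y_i)^{-p/2}\qquad(1\le r\le d).
\end{equation}

Consider the vectors $z\in\operatorname{span}\{e_j,\dots,e_d\}$ for which $Cz$ is orthogonal to the first $j-1$ eigenvectors of $K$. They form a subspace of codimension at most $2j-2$, on which
\[
z\tp Xz\ge(t_j-\mu)\|Cz\|_2^2\ge\bar x_j\|z\|_2^2.
\]
By the Courant--Fischer theorem and the monotonicity of $\bar y$,
\begin{equation}\label{eq:half}
x_i\ge\bar x_{\lceil i/2\rceil},\qquad\bar y_i\le\bar y_{\lceil i/2\rceil}.
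\end{equation}
Insert \eqref{eq:half} into \eqref{eq:split} with $p=1$ and use (F1). This gives $W\le\|\diag(\eta_{\lceil i/2\rceil})\|$. Separating odd and even $i$ bounds this by $2\|\eta\|$, and by $2^{1/p}\|\eta\|_{(p)}$ in the Schatten case. The lower bound on $W$ is Lemma \ref{lem:model}(ii).

If the $t_i$ are equal, then $K$ is a multiple of the identity and $x_i=\bar x_i$. In that case \eqref{eq:split} and (F1) give $W=\|\eta\|$.

For optimality of the constants, take $|J|=k=d=2$, $\sigma=(1,1,1,\varepsilon)$ and $\varphi=(\pi/2,0)$. Then $\eta=(1,\varepsilon)$, while the transposition in Lemma \ref{lem:model}(ii) gives an error with singular values $(1,1)$. The ratio of Schatten $p$-norms tends to $2^{1/p}$ as $\varepsilon\to0$, and this equals $2$ for $p=1$. \qed

\subsection{Proof of the Excess Error Bound}\label{app:excess}

We need a trace inequality for two matrices. Its case $q=1$ can also be deduced from Drury's determinant theorem \cite{Drury}; the proof below is self-contained.

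\begin{lemma}\label{lem:trace}
Let $q\ge1$ and $\mu>0$. If $C$ and $P$ are real positive semidefinite $d\times d$ matrices with eigenvalues $c_i$ and $\kappa_i$, then
\[
\tr(\mu I+CPC)^{-q}\le\max_\pi\sum_{i=1}^d(\mu+c_i^2\kappa_{\pi(i)})^{-q}.
\]
\end{lemma}

\begin{proof}
By scaling and continuity, assume $\mu=1$, $q>1$ and $C,P\succ0$. Replace $P$ by a maximizer of the left side over its orthogonal orbit. Decompose $\R^d$ orthogonally into minimal subspaces invariant under both $C$ and $P$. It suffices to show that each has dimension one. Restrict $C$ and $P$ to one of these subspaces, where $P$ is still a maximizer, and put $X=CPC$.

Consider the map
\[
(Q_1,Q_2)\mapsto Q_1CQ_2PQ_2\tp CQ_1\tp
\]
from pairs of orthogonal matrices to the manifold of positive definite matrices with determinant $\det X$. We claim that it is a submersion at $(I,I)$. Let a symmetric matrix $Z$ be orthogonal to the range of its derivative. Varying $Q_1$ shows that $Z$ commutes with $X$. Varying $Q_2$ shows that $CZC$ commutes with $P$, which gives $XZC^2=C^2ZX$. So the symmetric matrix $ZX$ commutes with $C$ and $X$, and hence with $P$. By minimality it is a multiple of the identity. Thus $Z$ is a multiple of $X^{-1}$, which is the normal to the manifold, and the claim follows.

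The image of the map therefore contains a neighborhood of $X$ in the manifold. Hence $X$ is a local maximizer of $\tr(I+X)^{-q}$ among positive definite matrices with the same determinant. Write its eigenvalues as $e^{-u_i}$, and put $z(u)=1/(1+e^{-u})$ and $g(u)=z(u)^q$. The objective is $\sum_ig(u_i)$. Perturbing $u_i$ and $u_j$ in opposite directions shows that, for $i\ne j$,
\begin{equation}\label{eq:local}
g'(u_i)=g'(u_j),\qquad g''(u_i)+g''(u_j)\le0.
\end{equation}
Here $g'=qz^q(1-z)$ and $g''=(q+1)(z_*-z)g'$, where $z_*=q/(q+1)$.

Suppose that $z_i=z(u_i)<z_j=z(u_j)$. The function $\omega(z)=q\log z+\log(1-z)$ increases on $(0,z_*)$ and decreases on $(z_*,1)$. By \eqref{eq:local}, $\omega(z_i)=\omega(z_j)$, so $z_i<z_*<z_j$. Put $\xi=(q+1)(z_j-z_*)\in(0,1)$. Strict convexity of $\operatorname{artanh}$ on $[0,1)$ gives
\[
\omega(z_j)-\omega(2z_*-z_j)=2q\operatorname{artanh}(\xi/q)-2\operatorname{artanh}\xi<0.
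\]
Thus $\omega(z_i)<\omega(2z_*-z_j)$, and so $z_i<2z_*-z_j$. This makes $g''(u_i)+g''(u_j)$ positive, contradicting \eqref{eq:local}.

All eigenvalues of $X$ are therefore equal, and $P$ is a multiple of $C^{-2}$. Every eigenvector of $C$ then spans a common invariant subspace, so the dimension is one.
\end{proof}

We now prove Theorem \ref{thm:excess}. Both lower bounds follow from Lemma \ref{lem:model}(ii) and the monotonicity of $\eta$ in its first argument. Let $q=p/2\ge1$. The matrix $B$ of Lemma \ref{lem:model}(i) satisfies
\[
B\succeq h_1I+C(K-h_1I)C,
\]
so Lemma \ref{lem:trace} gives $\|E\|_{(p)}^p\le\cA_p(\sigma_1)$.

For the remaining bound, keep the notation of Appendix \ref{app:all}. For $x\ge0$ and $0\le y<\mu$ define
\[
\delta(x,y)=(\mu+x-y)^{-q}-(\mu+x)^{-q}.
\]
This function is nonnegative, nonincreasing in $x$, and nondecreasing in $y$. By \eqref{eq:split}, Lemma \ref{lem:trace} and \eqref{eq:half},
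\[
\|E\|_{(p)}^p\le\tr(\mu I+X)^{-q}+\sum_{i=1}^d\delta(x_i,\bar y_i)\le\cA_p(\sigma_k)+2\sum_{j=1}^d\delta(\bar x_j,\bar y_j).
\]
Since $\mu+\bar x_j\le t_j$, we have $\delta(\bar x_j,\bar y_j)\le\eta_j^p-\sigma_{k+j}^p$. Therefore
\[
\|E\|_{(p)}^p-O_p\le\big(\cA_p(\sigma_k)-O_p\big)+2\big(\|\eta\|_{(p)}^p-O_p\big)\le3\Lambda,
\]
which completes the proof. \qed

\end{document}
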